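\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\ii}{\mathrm{i}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Optimal Accuracy of Stationary Linear Proximal Algorithms with Finite Memory under Nonsummable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
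\maketitle

\begin{abstract}
We determine how accurately monotone inclusions in Hilbert spaces can be solved by algorithms with constant coefficients when every resolvent value carries an error of norm at most $\delta$. The algorithms considered store $m$ vectors, evaluate one resolvent per iteration, and otherwise form fixed linear combinations. For problems with a solution of norm at most $R\ge3\delta$, the best worst-case limiting residual of the iterates in infinite dimensions is, up to absolute constants,
\[
\sqrt{\min\{m,\log(R/\delta)\}}\;\,\delta^{\frac{2m}{2m+1}}R^{\frac{1}{2m+1}}.
\]
Thus Tikhonov regularization is optimal for $m=1$, each additional vector improves the exponent, and no amount of memory gives this class a residual $O(\delta)$ uniformly in $R$. The bound is attained by an explicit contraction built from moving averages. Under R-continuity, the same algorithm gives an estimate of the distance from its iterates to the solution set that is optimal among algorithms of this class not tuned to the continuity modulus.
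\end{abstract}

\section{Introduction and Motivations}

Let $A:\Hs\rightrightarrows\Hs$ be a {\it maximally monotone} operator on a real Hilbert space. We are interested in the {\it monotone inclusion}
\begin{equation}\label{main}
0\in Ax
\end{equation}
when the resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$ is available only with a fixed precision. The {\it Proximal Point Algorithm} (\textbf{PPA}) then reads $x_{k+1}=J_{\gamma A}x_k+y_k$, and all that is known about the errors is
\begin{equation}\label{error}
\|y_k\|\le\delta\;\mbox{ for all }\;k.
\end{equation}
Rockafellar's convergence theorem \cite{Rockafellar} needs summable errors and does not cover this case.

Proximal methods under \eqref{error} were studied by Zaslavski \cite{zas10}. Recently, Le, Mordukhovich and Th\'era \cite{LMT} proposed an {\it Inexact Proximal Point Algorithm} (\textbf{IPPA}), in which $A$ is replaced by its {\it Tikhonov regularization} $A+\epsilon I$. The iteration becomes a contraction with fixed parameters, so it forgets old errors and can be run indefinitely. If the solution set $S$ contains a point of norm at most $R$ and $A^{-1}$ is {\it R-continuous} at zero with modulus $\rho$, their estimate is
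\begin{equation}\label{old}
\limsup_{k\to\infty}d(x_k,S)\le\delta(1+\gamma^{-1}\epsilon^{-1})+\rho(\epsilon R).
\end{equation}
With their choice $\epsilon=\sqrt\delta$, an error of size $\delta$ acts in \eqref{old} as an error of size $\sqrt\delta$. How much of this loss is unavoidable for an iteration with fixed parameters, and is regularization really needed?

We answer these questions for {\it stationary linear algorithms with memory $m$}. Such an algorithm stores $m$ vectors, evaluates one resolvent per iteration, and otherwise takes linear combinations with constant scalar coefficients; see Definition~\ref{def:stat}. The class contains \textbf{PPA}, \textbf{IPPA}, and their relaxed, inertial and multistep versions with constant parameters. For $R\ge3\delta$, the answer is governed by the quantity
\begin{equation}\label{epsm}
\varepsilon_m:=\delta^{\frac{2m}{2m+1}}R^{\frac1{2m+1}}.
\end{equation}

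Our {\it first goal} is to construct a {\it Multiscale Inexact Proximal Point Algorithm} (\textbf{MIPPA}) with memory $m$ for which
\begin{align}
\limsup_{k\to\infty}\|x_k-J_{\gamma A}x_k\|&\le C\sqrt{\min\{m,\log(R/\delta)\}}\;\varepsilon_m,\label{intro1}\\
\limsup_{k\to\infty}d(x_k,S)&\le C\varepsilon_m+2\rho(C\varepsilon_m/\gamma),\label{intro2}
\end{align}
where $C$ is an absolute constant. Estimate \eqref{intro1} requires only a solution of norm at most $R$. Estimate \eqref{intro2} requires, in addition, R-continuity with radius at least $C\varepsilon_m/\gamma$, but the algorithm does not use $\rho$. The exponent $1/2$ is thereby replaced by $2/3,\,4/5,\,6/7,\ldots$ for $m=1,2,3,\ldots$

Our {\it second goal} is to prove that both estimates are {\it optimal in the whole class}, up to absolute constants and uniformly in $m$. For \eqref{intro1} this holds in infinite dimensions. For \eqref{intro2}, viewed as a guarantee for all moduli $\rho$ at once, it holds already in the plane. In particular, memory of order $\log(R/\delta)$ is necessary and sufficient for \eqref{intro2} to hold with $\delta$ in place of $\varepsilon_m$, whereas the residual always loses a factor $\sqrt{\log(R/\delta)}$. We also show that, for guarantees valid from every initial state, no postprocessing of the computed vectors brings the residual below the order $\varepsilon_m$.

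The class studied here is a standard one in the analysis of iterative methods \cite{ASS,LRP}, and the number of stored vectors corresponds to the {\it lifting} of \cite{Ryu}. The trade-off between speed and sensitivity to random noise within this class is studied for strongly convex minimization in \cite{VSL}. Our lower bounds are closer in spirit to Dahlquist's barrier for multistep methods \cite{Dahlquist}, which also rests on rational functions with positive real part. To our knowledge, the dependence of the attainable accuracy for \eqref{main} on the memory has not been determined before.

Algorithms with varying coefficients form a different subject. Their error propagation is analyzed in \cite{DGN} for gradient methods and in \cite{Diak,Yang} for Halpern's iteration. In Lee's estimate for the dual Halpern iteration \cite{Lee}, the errors enter with harmonic weights, so \eqref{error} costs $O(\delta\log N)$ at a horizon $N$ fixed in advance. Our lower bounds do not apply to such schemes.

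Several ideas in the construction have earlier sources. Iterations based on averages of past values go back to Mann \cite{Mann}. Regularizing terms of geometrically related strengths are introduced one after another in the recursive regularization of \cite{AZ,CL}; here they act simultaneously, and their centers move. Geometrically spaced time constants are familiar from the approximation of fractional derivatives \cite{Oustaloup}.

Section~\ref{s2} contains the definitions and a lemma on moving averages of monotone sequences. Section~\ref{s3} presents \textbf{MIPPA} and its convergence analysis, including a version of Tseng type for composite inclusions. The lower bounds are proved in Section~\ref{s4}, and Section~\ref{s5} lists some remaining questions.

\section{Preliminaries from Nonlinear Analysis}\label{s2}

We write $\ball$ for the closed unit ball of $\Hs$ and $\log$ for the natural logarithm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The numbers $\gamma,\delta>0$ are fixed, and for a maximally monotone operator $A$ we put
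\[
S:=\zer A,\qquad J:=J_{\gamma A},\qquad\res(x):=\|x-Jx\|.
\]
The following classical facts can be found in \cite{Bauschke}. The set $S$ is closed and convex. The operator $\beta I+\gamma A$ is onto for every $\beta>0$. The mappings $J$ and $I-J$ are nonexpansive, and $(Jx,x-Jx)\in\gra(\gamma A)$. Finally, $A\mapsto T:=2J-I$ is a bijection between maximally monotone operators and nonexpansive mappings of $\Hs$ into itself, under which $S$ is the fixed point set of $T$.

\begin{definition}{\rm\cite{L1,LMT}}
The mapping $A^{-1}$ is {\sc R-continuous} at $0$ with {\sc modulus} $\rho$ and {\sc radius} $\sigma\in(0,\infty]$ if $S\ne\varnothing$, the function $\rho:\R_+\to\R_+$ is nondecreasing, $\rho(r)\to\rho(0)=0$ as $r\downarrow0$, and
\[
A^{-1}(v)\subset S+\rho(\|v\|)\ball\;\mbox{ whenever }\;\|v\|<\sigma.
\]
\end{definition}

\begin{definition}\label{def:stat}
A {\sc stationary linear algorithm with memory $m$} is given by a matrix $\sG\in\R^{m\times m}$ and vectors $\sh,\sq\in\R^m$. From an initial state $z_0\in\Hs^m$, it generates
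\begin{equation}\label{stat}
x_k=\sq^{\top}z_k,\qquad w_k=Jx_k+y_k,\qquad z_{k+1}=\sG z_k+\sh w_k,\qquad k\ge0,
\end{equation}
where the errors satisfy \eqref{error}. The points $x_k$ are its {\sc iterates}. The coefficients may depend on $m,\gamma,\delta,R$, but not on $k$ or $A$.
\end{definition}

For a bounded scalar or vector sequence $f=(f_k)_{k\in\mathbb Z}$ and $a\in(0,1]$, define the {\it moving average}, the {\it deviation} from it, and the {\it forward difference} by
\[
(E_af)_k:=\sum_{i\ge1}a(1-a)^{i-1}f_{k-i},\qquad D_af:=f-E_af,\qquad(\Delta f)_k:=f_{k+1}-f_k.
\]
In particular, $(E_af)_k=f_{k-1}$ when $a=1$. These operators are convolutions and hence commute. With $\|f\|_\infty:=\sup_k\|f_k\|$, we have $\|E_af\|_\infty\le\|f\|_\infty$ and $\|D_af\|_\infty\le2\|f\|_\infty$. All other norms, inner products and inequalities involving sequences are understood termwise.

The last part of the next lemma is a form of the Zames--Falb multiplier inequality \cite{ZF} and of the transportation formula for enlargements \cite{BS}.

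\begin{lemma}\label{lem:avg}
Let $a,a'\in(0,1]$. Then the following assertions hold.

{\bf(i)} $aD_aE_{a'}=a'D_{a'}E_a$.

{\bf(ii)} $\<D_af,f\>\ge\frac1{2a}\Delta\|E_af\|^2+\frac12\|D_af\|^2$ for every bounded sequence $f$.

{\bf(iii)} Let $(p_k,g_k)_{k\in\mathbb Z}$ be a bounded sequence in $\gra(\gamma A)$, and let $N:=E_a\<D_ap,D_ag\>$. Then $N\ge0$, $\<D_ap,D_ag\>=N+a^{-1}\Delta N$, and
\begin{equation}\label{enl}
\<E_ap-q,E_ag-h\>\ge-N\;\mbox{ for all }\;(q,h)\in\gra(\gamma A).
\end{equation}
\end{lemma}

\begin{proof}
The definition gives $\Delta E_a=aD_a$. Hence both sides of (i) equal $\Delta E_aE_{a'}$. It also follows that
\[
\Delta\|E_af\|^2=2a\<E_af,D_af\>+a^2\|D_af\|^2=2a\<f,D_af\>-a(2-a)\|D_af\|^2,
\]
which yields (ii). The identity in (iii) is $\Delta E_a=aD_a$ applied to $\<D_ap,D_ag\>$.

Put $V:=E_a\<p,g\>-\<E_ap,E_ag\>$ and $\pi_i:=a(1-a)^{i-1}$. By monotonicity,
\[
V_k=\frac12\sum_{i,l\ge1}\pi_i\pi_l\<p_{k-i}-p_{k-l},g_{k-i}-g_{k-l}\>\ge0.
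\]
Expanding with $(E_af)_{k+1}=(1-a)(E_af)_k+af_k$, we get
\[
V_{k+1}=(1-a)V_k+a(1-a)\<D_ap,D_ag\>_k.
\]
The sequence $(1-a)N$ satisfies the same recursion. Both sequences are bounded, so $V=(1-a)N$. This proves $N\ge0$ for $a<1$, while for $a=1$ we have $N_k=\<p_{k-1}-p_{k-2},g_{k-1}-g_{k-2}\>\ge0$. Finally,
\[
0\le E_a\<p-q,g-h\>=V+\<E_ap-q,E_ag-h\>,
\]
and \eqref{enl} follows from $V\le N$.
\end{proof}

\section{Convergence of \textbf{MIPPA}}\label{s3}

Fix an integer $m\ge1$ and a number $K\ge3$. For $j=1,\ldots,m$, put
\[
\omega:=K^{-2},\qquad a_j:=\Big(\frac{\omega}{24}\Big)^{j-1},\qquad b_j:=(1-\omega)\omega^{j-1}.
\]
The {\bf Multiscale Inexact Proximal Point Algorithm (MIPPA)} is the iteration
\[
\begin{cases}
x_k=b_1z_k^1+\cdots+b_mz_k^m,\\
w_k=Jx_k+y_k,\\
z_{k+1}^j=(1-a_j)z_k^j+a_jw_k,\qquad j=1,\ldots,m.
\end{cases}
\]
It has the form \eqref{stat}. In its analysis, we write $E_j,D_j$ for $E_{a_j},D_{a_j}$ and use the numbers
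\[
\mu_j:=\omega^j,\qquad\mu:=\mu_m,\qquad\theta_j:=b_j/a_j=(1-\omega)24^{j-1}.
\]
They satisfy
\begin{equation}\label{param}
\sum_{i=1}^mb_i=1-\mu,\qquad\mu+\sum_{i>j}b_i=\mu_j,\qquad8\le\frac{b_j}{\mu_j}\le K^2,\qquad\sum_{i\le j}\theta_i\le\frac{24}{23}\theta_j.
\end{equation}

The next lemma is the core of the analysis. It bounds the contribution of each moving average independently of $m$ and shows that these contributions add up like orthogonal vectors.

\begin{lemma}\label{lem:key}
Let $(p_k,g_k)_{k\in\mathbb Z}$ be a bounded sequence in $\gra(\gamma A)$ that is constant for $k<0$. Suppose that
\begin{equation}\label{balance}
g=e-\sum_{j=1}^mu_j-\mu p,\qquad u_j:=b_jD_jp,
\end{equation}
where $\|e\|_\infty\le\delta$ and $e_k=0$ for $k<0$. Put
\[
N_j:=E_j\<D_jp,D_jg\>,\qquad U_j:=u_1+\cdots+u_j,\qquad r_j:=D_jg+U_j.
\]
Then, for $j=1,\ldots,m$,
\[
\|u_j\|\le100K\delta,\qquad b_jN_j\le81K^2\delta^2,\qquad\|r_j\|\le131K\delta,\qquad\|U_m\|\le163\sqrt m\,K\delta.
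\]
\end{lemma}

\begin{proof}
Let $X:=\max_j\|u_j\|_\infty$, which is finite.

{\it Step 1: an energy estimate at one scale.} Fix $j$ and put
\[
v:=D_jp,\qquad v^i:=v\;\;(i<j),\qquad v^j:=v-e/b_j,\qquad f:=\sum_{i>j}b_iE_iv.
\]
Applying $D_j$ to \eqref{balance} and using \eqref{param}, we obtain
\begin{equation}\label{filtered}
D_jg+\sum_{i\le j}b_iD_iv^i+\mu_jv=f.
\end{equation}
Consider the nonnegative sequence
\[
W:=\frac{N_j}{a_j}+\sum_{i\le j}\frac{\theta_i}2\|E_iv^i\|^2,
\]
which vanishes for $k\le0$. Take the inner product of \eqref{filtered} with $v$. The term with $i=j$ equals $b_j\<D_jv^j,v^j\>+\<D_jv^j,e\>$, and
\[
|\<D_jv^j,e\>|\le\frac{b_j}4\|D_jv^j\|^2+\frac{\delta^2}{b_j},\qquad\<f,v\>\le\frac{\mu_j}2\|v\|^2+\frac{\|f\|^2}{2\mu_j}.
\]
Therefore Lemma~\ref{lem:avg}(ii),(iii) gives
\begin{equation}\label{diss}
\Delta W+N_j+\sum_{i\le j}\frac{b_i}4\|D_iv^i\|^2+\frac{\mu_j}2\|v\|^2\le\frac{\delta^2}{b_j}+\frac{\|f\|^2}{2\mu_j}.
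\end{equation}

Let $\lambda_j:=\mu_j/(6\theta_j)$, so that $\lambda_j<a_j$. Since $E_iv^i=v^i-D_iv^i$, we have
\[
\|E_iv^i\|^2\le3\big(\|v\|^2+\|D_iv^i\|^2+\delta^2/b_j^2\big).
\]
Using $\sum_{i\le j}\theta_i\le2\theta_j$ and $\mu_j\le b_i$ for $i\le j$, we deduce that
\[
\lambda_jW\le N_j+\sum_{i\le j}\frac{b_i}4\|D_iv^i\|^2+\frac{\mu_j}2\|v\|^2+\frac{\delta^2}{b_j}.
\]
Together with \eqref{diss}, this yields $W_{k+1}\le(1-\lambda_j)W_k+2\delta^2/b_j+\|f\|_\infty^2/(2\mu_j)$. By induction on $k$,
\[
\frac{b_j^2}{\theta_j}W\le12\frac{b_j}{\mu_j}\delta^2+3\Big(\frac{b_j}{\mu_j}\|f\|_\infty\Big)^2.
\]
Lemma~\ref{lem:avg}(i) shows that $b_iE_iv=(a_i/a_j)E_ju_i$. Hence
\[
\frac{b_j}{\mu_j}\|f\|_\infty\le\frac{1-\omega}{\omega}\cdot\frac{\omega/24}{1-\omega/24}\,X\le\frac X{24}.
\]
We have proved that
\begin{equation}\label{Wbound}
\frac{b_j^2}{\theta_j}W\le Y^2,\quad\mbox{where}\quad Y:=\big(12K^2\delta^2+3(X/24)^2\big)^{1/2}.
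\end{equation}

{\it Step 2: the bound on $X$.} If $j\ge2$, the term $i=j-1$ of $W$ and \eqref{Wbound} give $b_j\|E_{j-1}v\|\le\sqrt{48}\,Y$. Since
\[
u_j=b_jE_{j-1}v+b_jD_{j-1}v=b_jE_{j-1}v+\omega D_ju_{j-1},
\]
we get $\|u_j\|\le\sqrt{48}\,Y+2\omega X$. If $j=1$, then $E_1$ is a shift, so \eqref{Wbound} gives $b_1\|v^1\|\le\sqrt2\,Y$ and $\|u_1\|\le\sqrt2\,Y+\delta$. Combining the two cases,
\[
X\le\sqrt{48}\,Y+\delta+\frac X4\le24K\delta+\frac X2+\delta+\frac X4.
\]
Thus $X\le100K\delta$, and then $Y\le9K\delta$. The first term of $W$ gives $b_jN_j\le Y^2\le81K^2\delta^2$.

{\it Step 3: summation over the scales.} By \eqref{balance},
\[
r_j=D_je+\sum_{i\le j}E_ju_i-\frac1{b_j}\Big(\sum_{i>j}b_iD_iu_j+\mu u_j\Big).
\]
Lemma~\ref{lem:avg}(i) gives $E_ju_i=(\theta_i/\theta_j)E_iu_j$. Hence \eqref{param} implies
\[
\|r_j\|\le2\delta+\frac{24}{23}X+\frac X4\le131K\delta.
\]
At each index $k$, apply \eqref{enl} with $(q,h)=(p_k,g_k)$. This gives $\<u_j,D_jg\>\ge-b_jN_j$, and so
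\[
\<u_j,U_j\>=\<u_j,r_j\>-\<u_j,D_jg\>\le13181K^2\delta^2.
\]
With $U_0:=0$, we have $\|U_j\|^2-\|U_{j-1}\|^2\le2\<u_j,U_j\>$. Summing over $j$ proves the last estimate.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:upper}
Let $A$ be maximally monotone with $S\cap R\ball\ne\varnothing$. Let $(x_k)$ be generated by \textbf{MIPPA} from any $z_0\in\Hs^m$, with errors satisfying \eqref{error}. Then, for all $k\ge0$,
\begin{equation}\label{upres}
\res(x_k)\le170\sqrt m\,K\delta+K^{-2m}R+(1-\lambda)^k\Big(R+\max_j\|z_0^j\|\Big),\qquad\lambda:=\frac{K^{-2m}}{4\cdot24^{m-1}}.
\end{equation}
Put $\varepsilon:=500K\delta+K^{-2m}R$. If, in addition, $A^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius $\sigma\ge\varepsilon/\gamma$, then
\begin{equation}\label{updist}
\limsup_{k\to\infty}d(x_k,S)\le\varepsilon+2\rho(\varepsilon/\gamma).
\end{equation}
\end{theorem}

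\begin{proof}
{\it Step 1: the initial state is forgotten.} Put $\pi_j:=a_j/(a_j-\lambda)$. Since $\lambda/a_j\le\omega/4$, we have $1\le\pi_j\le1+2\lambda/a_j$, and hence
\[
\sum_jb_j\pi_j\le1-\mu+2\lambda\sum_j\theta_j\le1.
\]
Equip $\Hs^m$ with the norm $\max_j\|z^j\|/\pi_j$. If two states are at distance $M$, the corresponding iterates are at distance at most $M$. After one step with the same error, the $j$th components differ by at most
\[
(1-a_j)\pi_jM+a_jM=(1-\lambda)\pi_jM.
\]
Thus each step is a contraction with factor $1-\lambda$.

Let $\bar p$ be the solution of the regularized inclusion $-\mu\bar p\in\gamma A\bar p$. Monotonicity gives $\<\bar p,\bar p-x^*\>\le0$ for $x^*\in S$, so $\|\bar p\|\le R$. Consider the run with the same errors that starts from $(\bar p,\ldots,\bar p)$. Its iterates differ from the given ones by at most the last term of \eqref{upres}. Since $\res$ and $d(\cdot,S)$ are $1$-Lipschitz, it suffices to treat this run and to prove \eqref{upres} for it without the last term.

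{\it Step 2: the residual.} For $k<0$, set $x_k:=(1-\mu)\bar p$ and $y_k:=0$. For all $k\in\mathbb Z$, put $p_k:=Jx_k$ and $g_k:=x_k-p_k$. Then $p_k=\bar p$ for $k<0$, and $z_k^j=(E_j(p+y))_k$ for $k\ge0$. Consequently,
\begin{equation}\label{xrep}
x=\sum_{j=1}^mb_jE_jp+e,\qquad e:=\sum_{j=1}^mb_jE_jy,\qquad\|e\|_\infty\le\delta.
\end{equation}
Subtracting $p$ gives \eqref{balance}. Moreover,
\[
\|p_k-\bar p\|\le\|x_k-(1-\mu)\bar p\|\le(1-\mu)\sup_{i<k}\|p_i-\bar p\|+\delta,
\]
so $\|p_k-\bar p\|\le\delta/\mu$ by induction. All the sequences are therefore bounded, and Lemma~\ref{lem:key} applies. It yields
\[
\res(x_k)=\|g_k\|\le\delta+163\sqrt m\,K\delta+\mu R+\delta,
\]
which proves \eqref{upres}.

{\it Step 3: the distance.} Let $\bar d:=\limsup_kd(p_k,S)$, which is finite. Since $d(\cdot,S)$ is convex and $p$ is bounded, $\limsup_kd((E_ip)_k,S)\le\bar d$ for every $i$. By \eqref{xrep} and $d(0,S)\le R$,
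\begin{equation}\label{dx}
\limsup_{k\to\infty}d(x_k,S)\le\bar d+\mu R+\delta.
\end{equation}
If $b_1\bar d<220K\delta$, then $\bar d\le250K\delta$, and \eqref{updist} follows. Otherwise, let $j\le m$ be the largest index with $b_j\bar d\ge220K\delta$. Then
\begin{equation}\label{tail}
(\mu_j-\mu)\bar d\le250K\delta.
\end{equation}
Indeed, the left-hand side vanishes if $j=m$, and $\mu_j\le\frac98b_{j+1}$ if $j<m$.

For each $k$, choose $(q_k,h_k)\in\gra(\gamma A)$ so that $b_jq+h=b_jE_jp+E_jg$. By \eqref{enl}, we have $b_j\|E_jp-q\|^2\le N_j$. Lemma~\ref{lem:key} then gives
\[
\|E_jg-h\|=b_j\|E_jp-q\|\le9K\delta,\qquad b_j\|p-q\|\le109K\delta.
\]
In particular, $\|p-q\|\le\bar d/2$.

Put $s:=\mu_j^{-1}\sum_{i>j}b_iE_ip$. This is a convex combination of the averages $E_ip$, $i>j$, and the origin, the latter having weight $\mu/\mu_j$. From \eqref{balance} and the definition of $r_j$,
\[
E_jg=g-D_jg=e-r_j+\mu_j(s-p).
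\]
Therefore
\[
\|h-\mu_j(s-q)\|\le9K\delta+\delta+131K\delta+\tfrac{109}8K\delta\le160K\delta.
\]
Let $s_k^*$ be the projection of $s_k$ onto $S$. Monotonicity gives $\<h,q-s^*\>\ge0$, whence
\[
\|h\|^2\le\mu_j\<h,s-s^*\>+160K\delta\|h\|.
\]
Thus $\|h\|\le\mu_jd(s,S)+160K\delta$. By convexity and \eqref{tail},
\[
\limsup_{k\to\infty}\|h_k\|\le(\mu_j-\mu)\bar d+\mu R+160K\delta\le410K\delta+\mu R<\varepsilon.
\]
Since $q_k\in A^{-1}(h_k/\gamma)$, R-continuity gives $d(q_k,S)\le\rho(\varepsilon/\gamma)$ for large $k$. Hence $\bar d\le\bar d/2+\rho(\varepsilon/\gamma)$, and \eqref{dx} yields \eqref{updist}.
\end{proof}

\begin{remark}\label{rm1}
{\rm Let us comment on Theorem~\ref{thm:upper}.

{\bf(i)} Let $R\ge3\delta$ and $K:=\max\{3,(R/\delta)^{1/(2m+1)}\}$. Then $K^{-2m}R\le K\delta\le3\varepsilon_m$, which gives \eqref{intro1} and \eqref{intro2} for $m\le\log(R/\delta)$. For larger $m$, use only $m':=\lceil\log(R/\delta)\rceil$ of the vectors and note that $\varepsilon_{m'}\le2\delta\le2\varepsilon_m$.

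{\bf(ii)} For $m=1$, the stored vector satisfies
\[
z_{k+1}=J_{\gamma A}((1-\omega)z_k)+y_k=J_{\gamma'(A+\epsilon I)}z_k+y_k,\qquad\gamma':=\frac\gamma{1-\omega},\quad\epsilon:=\frac\omega\gamma.
\]
This is exactly \textbf{IPPA} of \cite{LMT}, with $\epsilon$ of order $\delta^{2/3}$ under the choice in (i).

{\bf(iii)} With this choice of $K$ and with $z_0=0$, the last term of \eqref{upres} is at most $\delta$ after $C^m(R/\varepsilon_m)\log(R/\delta)$ iterations. For fixed $m$, this is within a logarithm of the number of evaluations that deterministic algorithms need in the worst case even without errors \cite{PR}.

{\bf(iv)} The stored vectors need not be exact. Suppose that an additional error $t_k^j$ with $\|t_k^j\|\le\delta$ enters the update of each $z_k^j$. Then \eqref{xrep} holds with $e=\sum_jE_j(b_jy+\theta_jt^j)$, and $\|e\|_\infty\le24^m\delta$. The proof uses the size of the errors only through $e$, so the theorem remains true with $24^m\delta$ in place of $\delta$.}
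\end{remark}

We close this section with the {\it composite inclusion} $0\in Ax+Bx$, where $B:\Hs\to\Hs$ is monotone and $L$-Lipschitz continuous and $\gamma L\le1$. For $x\in\Hs$, a step of Tseng's method \cite{tseng} with stepsize $1/3$ for the inclusion $0\in(\gamma Au+u-x)+\gamma Bu$ is
\[
u':=J_{\gamma A/4}\Big(\frac{3u+x-\gamma Bu}4\Big),\qquad T_xu:=u'+\frac\gamma3(Bu-Bu').
\]
The inequality established in the proof of \cite[Lemma~4]{LMT} reads in this case
\begin{equation}\label{ts}
\|T_xu-J_{\gamma(A+B)}x\|\le\sqrt{2/3}\,\|u-J_{\gamma(A+B)}x\|\;\mbox{ for all }\;u\in\Hs.
\end{equation}

\begin{corollary}
Suppose that $A+B$ has a zero in $R\ball$. Run \textbf{MIPPA} from $z_0=0$, computing $w_k$ by $n$ applications of $T_{x_k}$ starting at $x_k$, each with an error of norm at most $\delta$. If
\[
(2/3)^{n/2}\big(1020\sqrt m\,K\delta+2R\big)\le\delta/2,
\]
then Theorem~{\rm\ref{thm:upper}} holds with $A+B$ in place of $A$ and $6\delta$ in place of $\delta$.
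\end{corollary}

\begin{proof}
The operator $A+B$ is maximally monotone. Put $y_k:=w_k-J_{\gamma(A+B)}x_k$, and suppose that $\|y_i\|\le6\delta$ for $i<k$. Since $x_k$ depends only on these errors, \eqref{upres} bounds its residual by $1020\sqrt m\,K\delta+2R$. Then \eqref{ts} gives $\|y_k\|\le\delta/2+\delta/(1-\sqrt{2/3})\le6\delta$, and the claim follows by induction.
\end{proof}

\section{Optimality of \textbf{MIPPA}}\label{s4}

The lower bounds come from a restriction on rational functions. Let $Z$ be a real rational function of degree at most $m$, i.e., a quotient of two real polynomials of degree at most $m$, with $Z(0)=1$. For $K\ge1$, consider the {\it sector condition}
\begin{equation}\label{sector}
|Z(\xi)|\le K\re Z(\xi)\;\mbox{ whenever }\;|\xi|<1\;\mbox{ and }\;Z(\xi)\ne\infty.
\end{equation}
For $\alpha\in\Pi:=\{\alpha\in\Cx\setminus\{0\}\;|\;\re\alpha\ge0\}$, write the Taylor expansion at the origin
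\[
F_\alpha(\xi):=\frac{Z(\xi)}{\alpha+Z(\xi)}=\sum_{i\ge0}F_\alpha[i]\,\xi^i.
\]
We say that $Z$ has {\it property $(P_n)$} with constant $K$ if
\begin{equation}\label{Pn}
\sum_{l=1}^n\Big|\sum_{i\ge0}F_{\alpha_l}[i]\,t_i^l\Big|^2\le K^2
\end{equation}
for all $\alpha_1,\ldots,\alpha_n\in\Pi$ and all finitely supported complex sequences $t^1,\ldots,t^n$ such that $\sum_l|t_i^l|^2\le1$ for each $i$.

\begin{lemma}\label{lem:rat}
Let $Z$ and $K$ be as above, and put $\mu:=Z(1)$.

{\bf(i)} Property $(P_1)$ implies \eqref{sector} and $\sum_i|F_\alpha[i]|\le K$ for all $\alpha\in\Pi$.

{\bf(ii)} Condition \eqref{sector} implies $0<\mu<\infty$ and $1/\mu\le(CK)^{2m}$.

{\bf(iii)} If $(P_n)$ holds for all $n$, then $1/\mu\le e^{14K^2}$ and $1/\mu\le C^m(1+K^2/m)^m$.
\end{lemma}

\begin{proof}
Choosing the phases of $t_i^1$ in $(P_1)$ gives $\sum_i|F_\alpha[i]|\le K$. Hence $|Z|\le K|\alpha+Z|$ in the unit disc wherever $Z$ is finite. The infimum of the right-hand side over $\alpha\in\Pi$ is $K\max\{\re Z,0\}$, which proves (i). The summability also shows that in (iii) we may use \eqref{Pn} for sequences that are not finitely supported.

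From now on, assume \eqref{sector}. Near a zero or a pole in the closed disc, the values of $Z$ on the open disc could not lie in a sector of opening less than $\pi$. Thus there are no such zeros or poles, and $0<\mu<\infty$.

{\it Step 1: there are at most $m$ intervals of linear growth.} Put
\[
\xi(s):=\frac{1-s}{1+s},\qquad\Phi(s):=Z(\xi(s)).
\]
The function $\Phi$ maps the open right half-plane into itself, with $\Phi(0)=\mu$ and $\Phi(1)=1$. It has the same number, at most $m$, of zeros and of poles, all in the open left half-plane. We refer to both as {\it roots} and count them with multiplicity. For $t\in\R$, define
\[
\beta(t):=\frac d{dt}\log\Phi(e^t),\qquad\eta(t):=\sum_{\text{roots }r}e^{-|t-\log|r||}.
\]
Let $\nu(t)$ be the number of zeros minus the number of poles of modulus less than $e^t$.

The Schwarz--Pick lemma gives $\beta\le1$, and clearly $\int_\R\eta\le4m$. For $s=e^t$, a root $r$ contributes $\pm\re\frac s{s-r}$ to $\beta(t)$. Since $|s-r|\ge\max\{s,|r|\}$, we have
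\[
\Big|\frac s{s-r}\Big|\le\frac s{|r|},\qquad\Big|\frac s{s-r}-1\Big|\le\frac{|r|}s.
\]
It follows that $|\beta-\nu|\le\eta$. If $\nu\le0$, then $\beta\le\eta$. If $\nu\ge2$, then $\beta\le1\le\nu-\beta\le\eta$. Therefore
\begin{equation}\label{logmu}
\log\frac1\mu=\int_{-\infty}^0\beta(t)\,dt\le4m+\operatorname{meas}\{t<0\;|\;\nu(t)=1\}.
\end{equation}

The equality $\nu(t)=1$ requires an odd number of roots of modulus less than $e^t$. So, up to finitely many points, the set in \eqref{logmu} is a union of at most $m$ disjoint bounded intervals
\[
I_j=(t_j-\ell_j,t_j+\ell_j)\subset(-\infty,0).
\]
No $I_j$ contains a point $\log|r|$, and the left endpoint of each $I_j$ is such a point. Put $\eta_j:=\eta(t_j)$, so that $\eta_j\ge e^{-\ell_j}$. On $I_j$, the function $\eta$ is a linear combination of $e^t$ and $e^{-t}$. Hence $v_j:=\int_{I_j}\eta=2\eta_j\sinh\ell_j$, and
\[
e^{\ell_j}\le1+2\sinh\ell_j=1+v_j/\eta_j\le e^{v_j}\max\{1,1/\eta_j\}.
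\]
Since $\sum_jv_j\le4m$, estimate \eqref{logmu} and the arithmetic-geometric mean inequality give
\begin{equation}\label{prod}
\frac1\mu\le e^{12m}\prod_j(1+\eta_j^{-2})\le e^{12m}\Big(1+\frac1m\sum_j\eta_j^{-2}\Big)^m.
\end{equation}

{\it Step 2: a small $\eta_j$ produces a resonance.} Let $\mathcal J:=\{j\;|\;\eta_j\le1/100\}$. Fix $j\in\mathcal J$ and put $s_j:=e^{t_j}\le1$ and $\tau_j:=\eta_js_j$. Since $\nu(t_j)=1$, we can write
\[
\Phi(s)=\kappa s\prod_{|r|<s_j}\Big(1-\frac rs\Big)^{\pm1}\prod_{|r|>s_j}\Big(1-\frac sr\Big)^{\pm1}.
\]
Here $\kappa>0$, because $\Phi$ and both products are positive at $s=s_j$. For $s_j\le|s|\le2s_j$, the moduli of all the ratios in these products sum to at most $2\eta_j$. The product of all the factors is thus $e^{\vartheta}$ with $|\vartheta|\le4\eta_j$, and
\[
|\Phi(s)-\kappa s|\le5\eta_j\kappa|s|\le10\kappa\tau_j.
\]
Take
\[
s':=\ii s_j+20\tau_j,\qquad s'':=\ii s_j+100\tau_j,\qquad\alpha_j:=-\ii\kappa s_j.
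\]
Then $|\alpha_j+\Phi(s')|\le30\kappa\tau_j$ and $|\alpha_j+\Phi(s'')|\ge90\kappa\tau_j$. Write $\xi_j':=\xi(s')$ and $\xi_j'':=\xi(s'')$. Since $F_\alpha=1-\alpha/(\alpha+Z)$, we obtain
\begin{equation}\label{reson}
|F_{\alpha_j}(\xi_j')-F_{\alpha_j}(\xi_j'')|\ge\frac1{\eta_j}\Big(\frac1{30}-\frac1{90}\Big)=\frac1{45\eta_j}.
\end{equation}
By \eqref{sector}, $|F_{\alpha_j}|\le|Z|/\re Z\le K$ in the disc. Hence $1/\eta_j\le100K$ for every $j$, whether or not $j\in\mathcal J$. Now \eqref{prod} proves (ii).

{\it Step 3: the resonances can be excited together.} Assume $(P_n)$ for all $n$. If $l,j\in\mathcal J$ and $I_l$ lies to the left of $I_j$, then
\begin{equation}\label{lac}
100\tau_l\le e^{t_l}\le e^{t_j-\ell_j}\le\tau_j.
\end{equation}
For $s\in\{s',s''\}$, we have $|1+s|^2\le5$, so $1-|\xi(s)|^2=4\re s/|1+s|^2\ge16\tau_j$. Also, $|\xi_j'-\xi_j''|\le2|s'-s''|=160\tau_j$. For integers $i\ge1$, it follows that
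\[
|(\xi_j')^i-(\xi_j'')^i|\le160\,i\tau_je^{-8(i-1)\tau_j}\le200\min\{i\tau_j,(i\tau_j)^{-1}\}.
\]
By \eqref{lac}, the sum of these bounds over $j\in\mathcal J$ is at most $600$. We may therefore apply \eqref{Pn} to the sequences $t_i^j:=((\xi_j')^i-(\xi_j'')^i)/600$. Together with \eqref{reson}, this gives $\sum_{j\in\mathcal J}\eta_j^{-2}\le(45\cdot600)^2K^2$. The remaining indices contribute at most $10^4m$, so \eqref{prod} proves the second inequality in (iii).

For the first one, let $n\ge1$ satisfy $4^{-n}\ge\mu$. By continuity, there are points $0=\xi_0<\xi_1<\cdots<\xi_n\le1$ with $Z(\xi_l)=4^{-l}$. For $\alpha_l:=2\cdot4^{-l}$, we have $F_{\alpha_l}(\xi_{l-1})=2/3$ and $F_{\alpha_l}(\xi_l)=1/3$. The numbers $t_i^l:=\xi_l^i-\xi_{l-1}^i$, with $0^0=1$, are nonnegative, and their sum over $l$ is at most $1$. Thus \eqref{Pn} gives $n\le9K^2$. Consequently, $1/\mu\le4^{9K^2+1}\le e^{14K^2}$.
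\end{proof}

The use of separated time scales to excite different modes in Step~3 is akin to Baillon's argument on maximal regularity in the uniform norm \cite{Baillon}. We now transfer the lemma to algorithms.

\begin{theorem}\label{thm:lower}
Let $R\ge3\delta$ and $\varepsilon\ge0$. Consider a stationary linear algorithm with memory $m$, started at $z_0=0$.

{\bf(i)} Let $\dim\Hs=\infty$. Suppose that $\limsup_k\res(x_k)\le\varepsilon$ for every continuous affine monotone operator $A$ with a zero in $R\ball$ and for all errors satisfying \eqref{error}. Then
\[
\varepsilon\ge c\sqrt{\min\{m,\log(R/\delta)\}}\;\varepsilon_m.
\]

{\bf(ii)} Let $\Hs=\R^2$. Suppose that \eqref{updist} holds for every invertible affine monotone operator $A$ with a zero in $R\ball$ and for all errors satisfying \eqref{error}, where $\rho(r):=\operatorname{Lip}(A^{-1})\,r$. Then $\varepsilon\ge c\,\varepsilon_m$.
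\end{theorem}

\begin{proof}
Put $Q:=R/\delta$ and
\[
Z(\xi):=1-\xi\,\sq^\top(I-\xi\sG)^{-1}\sh.
\]
By Cramer's rule, $Z$ is a real rational function of degree at most $m$, and $Z(0)=1$. For the formal series $\hat x:=\sum_{k\ge0}x_k\xi^k$ and $\hat w:=\sum_{k\ge0}w_k\xi^k$, recursion \eqref{stat} gives $\hat x=(1-Z)\hat w$.

Identify a plane with $\Cx$ and consider the monotone operator defined by
\begin{equation}\label{test}
\gamma Ax=\alpha(x-x^*),\qquad\alpha\in\Pi,\quad|x^*|\le R.
\end{equation}
Then $(1+\alpha)w_k=x_k+\alpha x^*+(1+\alpha)y_k$. Solving for $\hat w$ and using $\hat w-\hat x=Z\hat w$, we find
\begin{equation}\label{resp}
w_k-x_k=\sum_{i=0}^kF_\alpha[i]\big((1+\alpha)y_{k-i}+\alpha x^*\big).
\end{equation}

Suppose that $\limsup_k\res(x_k)\le\varepsilon$ for all direct sums of $n$ operators \eqref{test} with $x^*=0$. We claim that $Z$ has property $(P_n)$ with
\[
K:=1+\varepsilon/\delta.
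\]
Indeed, $w_k-x_k=y_k-(x_k-Jx_k)$, so $\limsup_k\|w_k-x_k\|\le K\delta$. Let the sequences in \eqref{Pn} be supported in $\{0,\ldots,N-1\}$, and split time into consecutive blocks of length $N$. In the block ending at $k$, take
\[
y_{k-i}:=\pm\delta(t_i^1,\ldots,t_i^n),\qquad0\le i<N,
\]
with one sign for the whole block. By \eqref{resp}, $w_k-x_k$ is the sum of a vector determined by the earlier blocks and of $\pm V$, where
\[
V_l=\delta(1+\alpha_l)\sum_iF_{\alpha_l}[i]\,t_i^l.
\]
One of the two signs gives $\|w_k-x_k\|\ge\|V\|$. Choosing such a sign in every block, we get $\|V\|\le K\delta$. The claim follows because $|1+\alpha_l|\ge1$.

Suppose also that the residual bound holds for every single operator \eqref{test}. By Lemma~\ref{lem:rat}, $\mu:=Z(1)>0$ and $\sum_iF_1[i]=\mu/(1+\mu)$. Apply \eqref{resp} with $\alpha=1$, first for $x^*=R$, $y_k\equiv0$ and then for $x^*=0$, $y_k\equiv\delta$. In the limit, we obtain
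\begin{equation}\label{bias}
\frac{\mu R}{1+\mu}\le\varepsilon,\qquad\delta\Big|1-\frac{2\mu}{1+\mu}\Big|\le\varepsilon.
\end{equation}
These inequalities give $\delta\le\varepsilon+2\varepsilon/Q\le2\varepsilon$. Hence
\begin{equation}\label{KQ}
K\le3\varepsilon/\delta,\qquad Q\le K(1+1/\mu).
\end{equation}

To prove (ii), note that for \eqref{test} we have $\rho(r)=\gamma r/|\alpha|$ and $\res(x)=|\alpha|\,|x-x^*|/|1+\alpha|$. Thus \eqref{updist} implies
\[
\limsup_{k\to\infty}\res(x_k)\le\frac{|\alpha|+2}{|1+\alpha|}\,\varepsilon\le3\varepsilon.
\]
The preceding arguments apply with $n=1$ and with $3\varepsilon$ in place of $\varepsilon$. Lemma~\ref{lem:rat}(ii) and \eqref{KQ} then give $Q\le(C\varepsilon/\delta)^{2m+1}$, which is the assertion.

In (i), the arguments apply for all $n$, since a direct sum on $\Cx^n\subset\Hs$ can be extended by the identity on the orthogonal complement. The first inequality of Lemma~\ref{lem:rat}(iii) and \eqref{KQ} give
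\[
Q\le K(1+e^{14K^2})\le e^{16K^2},\quad\mbox{i.e.,}\quad K^2\ge\tfrac1{16}\log Q.
\]
If $m\ge\log Q$, then $\varepsilon_m\le2\delta$, and (i) follows. If $m<\log Q$, then $1+K^2/m\le17K^2/m$, and the second inequality of Lemma~\ref{lem:rat}(iii) gives
\[
Q\le2K\Big(\frac{CK^2}m\Big)^m=2\sqrt m\,C^m\Big(\frac K{\sqrt m}\Big)^{2m+1}.
\]
Therefore $K\ge c\sqrt m\,Q^{1/(2m+1)}$, and $K\le3\varepsilon/\delta$ completes the proof.
\end{proof}

Theorem~\ref{thm:upper}, Remark~\ref{rm1}(i) and Theorem~\ref{thm:lower}(i) together give the main result.

\begin{corollary}\label{cor:main}
Let $\dim\Hs=\infty$, $m\ge1$ and $R\ge3\delta$. Put
\[
\mathcal E_m(\delta,R):=\inf\;\sup\;\limsup_{k\to\infty}\|x_k-J_{\gamma A}x_k\|.
\]
Here the infimum is over stationary linear algorithms with memory $m$. The supremum is over maximally monotone operators with a zero in $R\ball$, initial states, and errors satisfying \eqref{error}. Then
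\[
c\le\frac{\mathcal E_m(\delta,R)}{\sqrt{\min\{m,\log(R/\delta)\}}\;\delta^{\frac{2m}{2m+1}}R^{\frac1{2m+1}}}\le C.
\]
\end{corollary}

The examples above make the iterates oscillate, so one may hope to improve the exponent by reporting an average instead of $x_k$. The last theorem excludes this for the residual by means of nonlinear operators.

\begin{theorem}\label{thm:post}
Let $\dim\Hs\ge3$ and $R\ge3\delta$. Consider a stationary linear algorithm with memory $m$, and let $o_k\in\Hs$ be arbitrary functions of its record $(z_0,w_0,w_1,\ldots)$. Suppose that $\limsup_k\res(o_k)\le\varepsilon$ for every maximally monotone operator with a zero in $R\ball$, every initial state, and all errors satisfying \eqref{error}. Then $\varepsilon\ge c\,\varepsilon_m$.
\end{theorem}

\begin{proof}
Since $\varepsilon_m\le R$, we may assume that $\varepsilon<R/2$. We describe operators by the nonexpansive mappings $T=2J-I$. If two such mappings $T^\pm$ have fixed points in $R\ball$ and can produce the same record, then
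\begin{equation}\label{two}
2\varepsilon\ge\inf_{x\in\Hs}\max_\pm\|x-T^\pm x\|.
\end{equation}
For example, the constant resolvents $J^\pm\equiv\pm\bar x$ with $\|\bar x\|=\delta$ can both produce $w_k\equiv0$. This gives $\varepsilon\ge\delta$.

{\it Step 1: geometric records.} With $v_k:=2w_k-x_k$, recursion \eqref{stat} becomes
\[
z_{k+1}=\widetilde\sG z_k+\tfrac12\sh v_k,\qquad\widetilde\sG:=\sG+\tfrac12\sh\sq^\top,
\]
and \eqref{error} reads $\|v_k-Tx_k\|\le2\delta$. Put $\varphi(\xi):=\frac12\xi\,\sq^\top(I-\xi\widetilde\sG)^{-1}\sh$, and write $\Hs=\Cx\times\R\times\Hs'$.

If $\xi\ne0$ is not a pole of $\varphi$ and $v_k=\xi^{-k}v_0\in\Cx$, then some initial state in $\Cx^m$ gives
\begin{equation}\label{orbit}
x_k=\varphi(\xi)v_k\;\mbox{ for all }\;k\ge0.
\end{equation}
When $I-\xi\widetilde\sG$ is invertible, take $z_0=\frac12\xi(I-\xi\widetilde\sG)^{-1}\sh v_0$. The finitely many other values of $\xi$ follow by continuity. Indeed, the claim means that $(\varphi(\xi)v_k)_k$ differs from the sequence of iterates obtained with $z_0=0$ by an element of $\{(\sq^\top\widetilde\sG^kz)_k\;|\;z\in\Cx^m\}$. This space is finite-dimensional and hence closed under pointwise limits.

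{\it Step 2: the sector condition.} For $\zeta\in\Cx$ with $|\zeta|<1$ and for $r>0$, define
\[
T^\pm(u,t,u'):=\Big(\zeta u,\;\pm\min\big\{R,\sqrt{1-|\zeta|^2}\,(r-|u|)_+\big\},\;0\Big).
\]
These mappings are nonexpansive, have fixed points in $R\ball$, and coincide where $|u|\ge r$. Suppose that they admit a record with $x_k\in\Cx$ and $|x_k|\ge r$ for all $k$. Considering $|u|\ge r/2$ and $|u|<r/2$ separately in \eqref{two}, we get
\begin{equation}\label{two2}
2\varepsilon\ge\min\Big\{R,\;\frac r2|1-\zeta|,\;\frac r2\sqrt{1-|\zeta|^2}\Big\}.
\end{equation}

If $1<|\varphi(\xi)|<\infty$ for some $0<|\xi|<1$, then \eqref{orbit} provides such a record with $\zeta=1/\varphi(\xi)$, with no errors, and with $r$ arbitrarily large. This contradicts $\varepsilon<R/2$. Hence $|\varphi|\le1$ on the closed disc.

Now let $|\xi|=1$ and $\varphi=\varphi(\xi)\ne1$. Put $d:=|1-\varphi|$ and $\chi:=\re(1-\varphi)/d$. The identity $2\chi d=1-|\varphi|^2+d^2$ gives $d\le2\chi$, and clearly $1-|\varphi|\le\chi d$. Suppose that $\chi\le1/8$, so that $|\varphi|\ge1/2$. Choose
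\[
\zeta:=(1-\chi d)\frac{\bar\varphi}{|\varphi|},\qquad r:=\frac{2\delta}{3\chi d}.
\]
Then $|1/\varphi-\zeta|=1/|\varphi|-1+\chi d\le3\chi d$. Thus the record \eqref{orbit} with $|x_k|=r$ satisfies $\|v_k-T^\pm x_k\|\le2\delta$. Furthermore,
\[
|1-\zeta|\ge d-|\zeta-\bar\varphi|\ge d-\chi d\ge d/2,\qquad\sqrt{1-|\zeta|^2}\ge\sqrt{\chi d}\ge d/2.
\]
By \eqref{two2}, $2\varepsilon\ge rd/4=\delta/(6\chi)$, i.e., $1/\chi\le K:=12\varepsilon/\delta$. The same inequality is trivial for $\chi>1/8$, since $\varepsilon\ge\delta$.

We have shown that the subharmonic function $|1-\varphi|-K\re(1-\varphi)$ is nonpositive on the unit circle. Therefore $1-\varphi$ satisfies \eqref{sector}, and Lemma~\ref{lem:rat}(ii) gives
\[
(CK)^{-2m}\le\mu:=1-\varphi(1)\le2.
\]

{\it Step 3: the bias.} Take $\xi=1$ in \eqref{orbit}, with $v_k\equiv R/2$ and $x_k\equiv(1-\mu)R/2$. On the real axis of $\Cx$, consider
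\[
T^-(t):=\min\{t+\mu R/2,\,R/2\},\qquad T^+(t):=\min\{t+\mu R/2,\,R\},
\]
and extend these mappings to $\Hs$ by composing them with the orthogonal projection onto that axis. They are nonexpansive, have the fixed points $R/2$ and $R$, and both produce this record without errors. If $t\ge3R/4$, then $|t-T^-(t)|\ge R/4$. If $t\le3R/4$, then $|t-T^+(t)|\ge\min\{\mu R/2,R/4\}$. Hence \eqref{two} gives $\varepsilon\ge\mu R/16$. It follows that $R/\delta\le(C\varepsilon/\delta)^{2m+1}$, as claimed.
\end{proof}

\begin{remark}
{\rm It is argued in \cite{LMT} that regularization is the source of stability under nonsummable errors. The proof of Theorem~\ref{thm:lower} makes this precise for the present class. An algorithm whose limiting residual is bounded uniformly over the planar problems \eqref{test} must have $Z(1)>0$. By \eqref{resp}, its residual on the problem $\gamma Ax=x-R$ then tends to a positive limit even without errors. Uniform stability is thus incompatible with exact convergence of the iterates.}
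\end{remark}

\section{Concluding Remarks and Future Research}\label{s5}

For stationary linear algorithms with one resolvent evaluation per iteration, the effect of {\it nonsummable errors} is determined by the {\it memory}: with $m$ stored vectors, the optimal exponent of $\delta$ in the residual is $2m/(2m+1)$. Tikhonov regularization realizes the first level of this hierarchy, and \textbf{MIPPA} realizes all of them. No attempt was made to optimize the absolute constants.

Three questions remain. Theorem~\ref{thm:post} concerns the residual, and we do not know whether postprocessing improves the exponent in the distance estimate \eqref{intro2}. Our lower bounds do not cover {\it splitting algorithms} with several resolvent evaluations per iteration, for which the corresponding hierarchy has yet to be found. Finally, when the stored vectors are themselves perturbed at every step, Remark~\ref{rm1}(iv) preserves the exponent for each $m$ but loses a factor exponential in $m$. It would be interesting to find the right dependence on $m$ in that setting.

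\begin{thebibliography}{99}

\bibitem{AZ} {\sc Z. Allen-Zhu}, How to make the gradients small stochastically: even faster convex and nonconvex SGD, {\it Adv. Neural Inf. Process. Syst.} {\bf31} (2018).

\bibitem{ASS} {\sc Y. Arjevani, S. Shalev-Shwartz, O. Shamir}, On lower and upper bounds in smooth and strongly convex optimization, {\it J. Mach. Learn. Res.} {\bf17} (2016).

\bibitem{Baillon} {\sc J.-B. Baillon}, Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach, {\it C. R. Acad. Sci. Paris} {\bf290} (1980), 757--760.

\bibitem{Bauschke} {\sc H. H. Bauschke, P. L. Combettes}, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, Cham, 2017.

\bibitem{BS} {\sc R. S. Burachik, B. F. Svaiter}, $\varepsilon$-enlargements of maximal monotone operators in Banach spaces, {\it Set-Valued Anal.} {\bf7} (1999), 117--132.

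\bibitem{CL} {\sc L. Chen, L. Luo}, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, {\it J. Mach. Learn. Res.} {\bf25} (2024).

\bibitem{Dahlquist} {\sc G. Dahlquist}, A special stability problem for linear multistep methods, {\it BIT} {\bf3} (1963), 27--43.

\bibitem{DGN} {\sc O. Devolder, F. Glineur, Yu. Nesterov}, First-order methods of smooth convex optimization with inexact oracle, {\it Math. Program.} {\bf146} (2014), 37--75.

\bibitem{Diak} {\sc J. Diakonikolas}, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, {\it Proc. COLT} (2020), arXiv:2002.08872.

\bibitem{L1} {\sc B. K. Le}, R-continuity with applications to convergence analysis of Tikhonov regularization and DC programming, {\it J. Convex Anal.} {\bf31} (2024), 243--254.

\bibitem{LMT} {\sc B. K. Le, B. S. Mordukhovich, M. A. Th\'era}, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

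\bibitem{Lee} {\sc J. Lee}, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484 (2026).

\bibitem{LRP} {\sc L. Lessard, B. Recht, A. Packard}, Analysis and design of optimization algorithms via integral quadratic constraints, {\it SIAM J. Optim.} {\bf26} (2016), 57--95.

\bibitem{Mann} {\sc W. R. Mann}, Mean value methods in iteration, {\it Proc. Amer. Math. Soc.} {\bf4} (1953), 506--510.

\bibitem{Oustaloup} {\sc A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot}, Frequency-band complex noninteger differentiator: characterization and synthesis, {\it IEEE Trans. Circuits Syst. I} {\bf47} (2000), 25--39.

\bibitem{PR} {\sc J. Park, E. K. Ryu}, Exact optimal accelerated complexity for fixed-point iterations, {\it Proc. ICML} (2022).

\bibitem{Rockafellar} {\sc R. T. Rockafellar}, Monotone operators and the proximal point algorithm, {\it SIAM J. Control Optim.} {\bf14} (1976), 877--898.

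\bibitem{Ryu} {\sc E. K. Ryu}, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, {\it Math. Program.} {\bf182} (2020), 233--273.

\bibitem{tseng} {\sc P. Tseng}, A modified forward-backward splitting method for maximal monotone mappings, {\it SIAM J. Control Optim.} {\bf38} (2000), 431--446.

\bibitem{VSL} {\sc B. Van Scoy, L. Lessard}, The speed-robustness trade-off for first-order methods with additive gradient noise, arXiv:2109.05059 (2021).

\bibitem{Yang} {\sc L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh}, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742 (2026).

\bibitem{ZF} {\sc G. Zames, P. L. Falb}, Stability conditions for systems with monotone and slope-restricted nonlinearities, {\it SIAM J. Control} {\bf6} (1968), 89--108.

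\bibitem{zas10} {\sc A. J. Zaslavski}, Convergence of a proximal point method in the presence of computational errors in Hilbert spaces, {\it SIAM J. Optim.} {\bf20} (2010), 2413--2421.

\end{thebibliography}
\end{document}
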